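# A short proof of global convergence for the nonmonotone line search of Yu and Pu

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Yu and Pu for their nonmonotone line search rule. The objective function is assumed to be bounded below on the initial level set, and the search directions to satisfy an angle condition expressed by a forcing function. The proof compares the maxima of the last $M$ function values at two iterations $M$ steps apart. Among the nonnegative weights of the rule, only the weight of the current value has to be bounded away from zero. An example shows that this requirement cannot be dropped.

*MSC:* 65K05; 90C30

*Keywords:* Unconstrained optimization; Nonmonotone F-rule; Global convergence; Memoryless quasi-Newton method

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, and consider the problem

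$$\min_{x\in R^n} f(x). \tag{1}$$

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A line search method chooses a direction $d_k\ne0$ with $g_k^{\mathrm T}d_k\le0$ and a step-length $\alpha_k\ge0$. We set

$$x_{k+1}=x_k+\alpha_kd_k,\qquad t_k=-\frac{g_k^{\mathrm T}d_k}{\|d_k\|}. \tag{2}$$

Nonmonotone line searches go back to Grippo et al. [7], who compare the new function value with the largest of several recent ones. Sun et al. [8] formulated this test with a forcing function and called it the nonmonotone F-rule. Their convergence theorem assumes a compact level set, the angle condition

$$t_k\ge\sigma_1(\|g_k\|),\qquad k=1,2,\ldots, \tag{3}$$

where $\sigma_1$ is a forcing function, and the length condition

$$\|d_k\|\le c_1\|g_k\|. \tag{4}$$

For Lipschitz continuous gradients and sufficient descent directions, Dai [5] relaxed (4) and obtained $\liminf\|g_k\|=0$. The later analyses of nonmonotone Armijo searches in [1,6] cover further reference values, but they assume (4) and a Lipschitz continuous gradient.

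Following a trust region method of Ulbrich [9], Yu and Pu [10] took as reference value the larger of $f_k$ and a weighted mean of the last $M$ values. Their main result, [10, Theorem 1], gives $\|g_k\|\to0$ without (4) and without compactness. Its proof establishes a cumulative bound on all earlier decreases by strong induction. The induction step treats the two entries of the maximum separately, substitutes the bound for every term of the mean, and rearranges the resulting double sum.

In this paper we prove the theorem by following a single decrease. Let $F_k$ be the largest of the last $M$ function values. A decrease at iteration $k$ opens a gap below $F_k$, and each later iteration keeps at least a fraction $\lambda$ of that gap. After $M$ iterations the maximum itself must therefore have fallen. No case distinction and no summation of the decreases is needed.

The ingredients have precedents. The monotonicity of $F_k$ is due to Grippo et al. [7], and maxima $M$ steps apart were compared by Dai [5]. The convex combination of $f_k$ and $F_k$, which serves here as an upper bound, is the reference value of Amini et al. [2]. The geometric propagation of a gap through positive weights is a standard device for agreement algorithms [3, Chapter 7]. A classical relative is Copson's theorem [4] on bounded sequences dominated by a fixed positive average of their preceding terms. Our contribution is to combine these ideas into a short proof for the rule of [10]. No result of the cited works is used in the proofs.

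Section 2 states the rule. Section 3 proves the theorem and applies it to the memoryless quasi-Newton method. Section 4 gives an example concerning the weights, and Section 5 contains closing remarks.

## 2. The nonmonotone F-rule

Let $\mathscr L=\{x\in R^n\mid f(x)\le f(x_0)\}$. All sequences of iterates are taken to be infinite.

**Assumption 1.** $f$ is bounded below on $\mathscr L$.

**Definition 1.** A function $\sigma:[0,+\infty)\to[0,+\infty]$ is a *forcing function* if $\sigma(\tau_i)\to0$ implies $\tau_i\to0$ for every sequence of nonnegative numbers $\tau_i$.

Fix a forcing function $\sigma$, an integer $M\ge1$ and a number $\lambda\in(0,1]$, and put $m(k)=\min[k+1,M]$. At iteration $k$, choose weights such that

$$\lambda_{k0}\ge\lambda,\qquad \lambda_{kr}\ge0\quad(1\le r\le m(k)-1),\qquad \sum_{r=0}^{m(k)-1}\lambda_{kr}=1. \tag{5}$$

The step-length is required to satisfy

$$f_{k+1}\le\max\left[f_k,\ \sum_{r=0}^{m(k)-1}\lambda_{kr}f_{k-r}\right]-\sigma(t_k). \tag{6}$$

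The setting of [10] is a special case. There $\sigma_1=\sigma$, the step-lengths are bounded, $\nabla f$ is uniformly continuous on an open set containing $\mathscr L$, and every weight is at least $\lambda$.

The last condition is printed in [10] with the range $r=1,\ldots,m(k)-1$, but the proof of [10, Lemma 1] uses it for $r=0$ as well. Section 4 shows that the theorem is false if $r=0$ is left out, so the range has to be read as starting from $0$.

## 3. Global convergence

Define

$$F_k=\max_{0\le r\le m(k)-1}f_{k-r}.$$

**Lemma 1.** *If (5) and (6) hold, then $\{F_k\}$ is nonincreasing and*

$$F_k-F_{k+M}\ge\lambda^{M-1}\sigma(t_k),\qquad k=0,1,\ldots. \tag{7}$$

**Proof.** At iteration $j$, both entries of the maximum in (6) are convex combinations of values not exceeding $F_j$, and both give $f_j$ weight at least $\lambda$. Hence

$$f_{j+1}\le\lambda f_j+(1-\lambda)F_j-\sigma(t_j). \tag{8}$$

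In particular $f_{j+1}\le F_j-\sigma(t_j)$, so $F_{j+1}\le\max[f_{j+1},F_j]=F_j$.

Now fix $k$. Since $F_j\le F_k$ for $j\ge k$, inequality (8) gives

$$F_k-f_{k+1}\ge\sigma(t_k),\qquad F_k-f_{j+1}\ge\lambda\,(F_k-f_j)\quad(j>k).$$

Thus $F_k-f_{k+i}\ge\lambda^{i-1}\sigma(t_k)\ge\lambda^{M-1}\sigma(t_k)$ for $1\le i\le M$. As $F_{k+M}$ is one of $f_{k+1},\ldots,f_{k+M}$, we obtain (7). □

**Theorem 1.** *Let Assumption 1 hold, and let $\{x_k\}$ be generated by (2), (5) and (6), with directions satisfying (3). Then $\{x_k\}\subseteq\mathscr L$ and*

$$\lim_{k\to\infty}\|g_k\|=0. \tag{9}$$

**Proof.** By Lemma 1, $f_k\le F_k\le F_0=f_0$, so $x_k\in\mathscr L$. The nonincreasing sequence $\{F_k\}$ is therefore bounded below and converges, and (7) yields $\sigma(t_k)\to0$. Then $t_k\to0$ by Definition 1, $\sigma_1(\|g_k\|)\to0$ by (3), and $\|g_k\|\to0$ by Definition 1 again. □

This completes the proof of the main theorem. We close the section by deriving from it the application in [10, Theorem 2].

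The memoryless quasi-Newton method of Perry and Shanno takes $d_k=-H_kg_k$, where $H_0$ is symmetric positive definite and

$$H_{k+1}=\frac{y_k^{\mathrm T}s_k}{\|y_k\|^2}I+2\frac{s_ks_k^{\mathrm T}}{y_k^{\mathrm T}s_k}-\frac{y_ks_k^{\mathrm T}+s_ky_k^{\mathrm T}}{\|y_k\|^2}. \tag{10}$$

Here $y_k=g_{k+1}-g_k$ and $s_k=x_{k+1}-x_k$, which must be nonzero for the update to be defined.

**Assumption 2.** $f$ is twice continuously differentiable, and there are constants $0<c_2\le c_3$ such that all eigenvalues of $\nabla^2f(x)$ lie in $[c_2,c_3]$ for every $x$ in a convex set containing $\mathscr L$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\{x_k\}$ be generated by (2), (5) and (6), with $d_k=-H_kg_k$ and the update (10). Then (9) holds.*

**Proof.** It suffices to verify (3). Put $\kappa=c_3/c_2\ge1$. The iterates lie in $\mathscr L$ by Lemma 1. Integrating the Hessian from $x_k$ to $x_{k+1}$ gives $y_k^{\mathrm T}s_k\ge c_2\|s_k\|^2$ and $\|y_k\|\le c_3\|s_k\|$.

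For $z\in R^n$, let

$$w=\frac{s_k^{\mathrm T}z}{y_k^{\mathrm T}s_k}\,y_k,\qquad \theta=\frac{y_k^{\mathrm T}s_k}{\|y_k\|^2}>0.$$

Then $\|w\|\le\kappa\|z\|$, and expanding (10) shows that

$$z^{\mathrm T}H_{k+1}z=\theta\left(\|z-w\|^2+\|w\|^2\right).$$

The expression in parentheses lies between $\|z\|^2/2$ and $5\kappa^2\|z\|^2$. So the eigenvalues of the symmetric matrix $H_{k+1}$ lie in $[\theta/2,\,5\kappa^2\theta]$, and

$$t_{k+1}=\frac{g_{k+1}^{\mathrm T}H_{k+1}g_{k+1}}{\|H_{k+1}g_{k+1}\|}\ge\frac{\|g_{k+1}\|}{10\kappa^2}.$$

This is (3) with $\sigma_1(t)=t/(10\kappa^2)$, and Theorem 1 applies. □

## 4. An example

We show that the condition $\lambda_{k0}\ge\lambda$ cannot be omitted, even if all other weights are at least $\lambda$. Take $n=1$, $f(x)=x^2/2$, $\sigma(t)=\sigma_1(t)=t/2$, $M=2$ and $\lambda=1/2$. Let $\lambda_{00}=1$, and let $\lambda_{k0}=0$, $\lambda_{k1}=1$ for $k\ge1$. Put

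$$x_{2j}=1+2^{-j},\qquad x_{2j+1}=-2^{-j},\qquad \alpha_k=1,\qquad d_k=x_{k+1}-x_k.$$

The iterates alternate in sign, so each $d_k$ is a descent direction and $t_k=|x_k|=|g_k|$. Hence (3) holds. With $a=2^{-j}$ we have

$$f_{2j}-f_{2j+1}=\frac12+a\ge\frac{1+a}{2}=\sigma(t_{2j}),$$

$$f_{2j}-f_{2j+2}=\frac a2+\frac{3a^2}{8}\ge\frac a2=\sigma(t_{2j+1}).$$

These inequalities give (6) for $k=2j$ and $k=2j+1$, respectively. Moreover, $f$ is bounded below, its gradient is uniformly continuous, and the step-lengths are bounded. Nevertheless $g_{2j}\to1$.

## 5. Conclusions

The convergence theorem of Yu and Pu follows from the single estimate (7), which needs a positive lower bound only on the weight of the current function value. Since the proof uses the rule only through (8), Theorem 1 also holds with the reference value $\eta_kF_k+(1-\eta_k)f_k$ of [2] in (6), provided that $0\le\eta_k\le1-\lambda$.

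Summing (7) gives

$$\sum_{k=0}^\infty\sigma(t_k)\le M\lambda^{1-M}\Big(f_0-\inf_{\mathscr L}f\Big).$$

When every weight is at least $\lambda$, the longer argument of [10, Lemma 1] gives the better constant $1/\lambda$ in this bound. The constant plays no part in either convergence theorem.
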